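# Global regulation of prolonged epidemics without time-scale separation: a storage function approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Radhawi, Sadeghi and Sontag explained epidemic plateaus as a globally stable quasi-steady state of an SIR model with frozen susceptibles, in which the contact rate obeys $\dot\beta=-\alpha(g(\beta)-h(uI))$. This paper treats the three-dimensional loop in which susceptibles are depleted by infection and vaccination, and replenished by births or loss of immunity. Vaccination is assumed slower than recovery, and $g,h$ are $C^1$ and monotone, with nonvanishing derivatives and compatible ranges. When the reproduction number $\mathcal R_0$ exceeds one, the endemic steady state is shown to be globally asymptotically stable for every population size if $g$ is convex or $g(\beta)/\beta$ is nondecreasing. For general $g$ the same holds in sufficiently large populations, provided that the frozen model has a plateau, recruitment is bounded below, and the rate of immunity loss is bounded above. A periodic counterexample shows that some restriction is necessary. For the related model of d'Onofrio and Manfredi with exponentially fading memory, global stability holds for all admissible responses and parameters with $\mathcal R_0>1$, population size included, if and only if the information function is linear.

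## I. Introduction

During a long outbreak, people adjust their contacts to the level of infection. The usual basis for modeling this is the Susceptible-Infectious-Removed (SIR) model [1]:

$$\dot S=-c\beta SI,\qquad \dot I=(c\beta S-\gamma)I,\tag{1}$$

with intrinsic infection rate $c$, contact rate $\beta$, and removal rate $\gamma$. If $\beta$ is a decreasing function of the current $I$, as in [2], the system is planar, and Dulac's criterion gives global stability once births and deaths are added [4, §3.1]. A response that takes time needs a third state variable. Two such models concern us here.

In the first, the contact rate relaxes toward a target. Al-Radhawi, Sadeghi and Sontag [3] argue that $c_s=cS$ is nearly constant in a large population, and study the fast system

$$\dot I=(c_s\beta-\gamma)I,\qquad \dot\beta=-\alpha\big(g(\beta)-h(uI)\big),\tag{2}$$

with $g$ increasing and $h$ decreasing. Their main theorem states that the endemic steady state of (2) is Globally Asymptotically Stable (GAS) whenever it exists. Tikhonov's theorem then describes the three-dimensional system, but only for large populations and on bounded intervals of slow time.

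In the second, due to d'Onofrio and Manfredi [4], the contact rate is a function of an information index with fading memory. For exponential memory they prove local stability for all monotone nonlinearities. Sufficient conditions for global stability were obtained by Buonomo, d'Onofrio and Lacitignola [5] with the Li–Muldowney method, and by Vargas-De-León and d'Onofrio [6] with Lyapunov functions. The recent paper [7] proves local stability for all parameters in a similar model. To our knowledge, it has not been decided for either model whether monotonicity alone gives global stability in three dimensions.

We show that it does not, and we prove global stability for broad classes of nonlinearities without comparing the speed of the response to that of the disease. Under the assumptions of §II, and for $\mathcal R_0>1$:

- The controller of [3] globally stabilizes the three-dimensional model for every $h$ and every population size if $g$ is convex or $g(\beta)/\beta$ is nondecreasing (Theorem 1). This includes the Monod law fitted to data in [3].
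- For any $g$ for which (2) has an endemic steady state, it does so in large populations, given a lower bound on recruitment and an upper bound on the rate of immunity loss (Theorem 2).
- The controller of [4] is globally stabilizing for every response if the information function is linear, and for every information function if the response is, for example, of Monod or exponential type (Theorem 3).
- Periodic orbits occur for some $g,h$ in the first model. In the second, they occur for *every* nonlinear information function, with a suitable response and parameters (Theorem 4).

The proofs use storage functions of the kind found in Angeli's theory of counterclockwise dynamics [8] and in the $\delta$-passivity of Fox and Shamma [9]. The latter was used in [10] to design stabilizing incentives for epidemics. The main new step is identity (10), which splits the depletion of susceptibles into a dissipative term and two terms that such functions can absorb.

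The models are described in §II. The two controllers are analyzed in §III and §IV, periodic orbits are constructed in §V, and §VI contains an example and a discussion.

## II. Regulating an SIR Model with Replenishment

### A. The compartmental component

System (1) has no endemic steady state, so a stability theorem with variable $S$ needs a source of susceptibles. Consider a population of size $N$ with birth and death rate $\mu$, rate of immunity loss $\delta$, and vaccination rate $\rho$. Let $\gamma$ include deaths. With $\Lambda=(\mu+\delta)N$ and $m=\mu+\delta+\rho$, eliminating $R=N-S-I$ gives

$$\dot S=\Lambda-mS-\delta I-c\beta SI,\qquad \dot I=(c\beta S-\gamma)I.\tag{3}$$

We call $\Lambda$ the recruitment. Throughout, $c,N,\alpha,u>0$, and we assume:

**(A0)** $\mu,\delta,\rho\ge0$, $\ \mu+\delta>0$, and $\nu:=\gamma-\mu-\rho>0$.

The last inequality says that vaccination is slower than recovery. Set

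$$k=\gamma+\delta,\quad S_d=\Lambda/m,\quad c_s=cS_d,\quad W=S+I,\quad v=c\beta S-\gamma .$$

Then $\dot I=vI$ and

$$\dot W=\Lambda-mW-\nu I=\Lambda-kW+\nu S.\tag{4}$$

### B. The regulatory component

The controller of [3] is

$$\dot\beta=-\alpha\big(g(\beta)-h(uI)\big).\tag{5}$$

For it we assume:

**(A1)** $g,h$ are $C^1$ on $[0,\infty)$.

**(A2)** $h>0$, and $h'<0$ on $(0,\infty)$.

**(A3)** $g\ge0$, $g'>0$ on $(0,\infty)$, and $\operatorname{image}(h)\subset g((0,\infty))$.

These are the assumptions of [3] with two additions. The derivatives do not vanish, which the proof of exponential stability in [3] also uses. The range inclusion keeps $\beta$ positive and provides a nominal contact rate.

The controller of [4] is

$$\beta=b(M),\qquad \dot M=\alpha\big(\phi(I)-M\big),\tag{6}$$

with *response* $b$ and *information function* $\phi$. For it we assume:

**(H)** $b,\phi$ are $C^1$ on $[0,\infty)$, $b>0$, $\phi(0)=0$, and $b'<0<\phi'$ on $(0,\infty)$.

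Write $x$ for the controller state, which is $\beta$ in (5) and $M$ in (6). Define $\bar\beta(I)=g^{-1}(h(uI))$ or $\bar\beta(I)=b(\phi(I))$, respectively. In both cases $\bar\beta$ is positive and strictly decreasing, and $\dot\beta$ has the sign of $\bar\beta(I)-\beta$. Put

$$\beta_d=\bar\beta(0),\qquad \mathcal R_0=c_s\beta_d/\gamma .$$

Global stability refers to the state space

$$\mathcal X=\{(S,I,x): S,I,x>0,\ S+I\le N\}.$$

This set is forward invariant and its trajectories are bounded. Indeed, $\dot S\ge-(m+c\beta I)S$, we have $\dot W<0$ at $W=N$, and $x$ always moves toward a positive bounded target.

## III. Stability Analysis of the Full System

### A. Steady-state analysis

A set is called invariant if it is a union of solutions defined for all $t\in\mathbb R$. At a point where a coordinate attains its maximum or minimum over a compact invariant set, its time derivative vanishes. Hence, if $I_-$ and $I_+$ are the extreme values of $I$ on a compact invariant subset of $\overline{\mathcal X}$, then on that set

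$$I_-\le\frac{\Lambda-mW}{\nu}\le I_+,\qquad \bar\beta(I_+)\le\beta\le\bar\beta(I_-).\tag{7}$$

For (6), the second bound reads $\phi(I_-)\le M\le\phi(I_+)$. In particular, $W\le S_d$ and $\beta\le\beta_d$.

The next facts are standard. For (6) with $\delta=\rho=0$ they appear in [4].

**Proposition 1.** *Consider (3) with either controller. If $\mathcal R_0\le1$, then $I(t)\to0$. If $\mathcal R_0>1$, there is a unique steady state $E\in\mathcal X$, it is locally exponentially stable, and the $\omega$-limit set of every trajectory is a compact subset of $\mathcal X$.*

*Proof.* Suppose that $I_+>0$ on an $\omega$-limit set. At a point where $I=I_+$ we have $\gamma=c\beta S\le c\beta_d(S_d-I_+)$, so $\mathcal R_0>1$. This proves the first claim.

Let $\mathcal R_0>1$. Steady states in $\mathcal X$ correspond to roots $I\in(0,\Lambda/k)$ of $c\bar\beta(I)(\Lambda-kI)/m=\gamma$. The left side decreases strictly from $\gamma\mathcal R_0$ to $0$, so there is exactly one root $I_e$. Let $S_e,\beta_e$ be the corresponding values, and linearize in $(\ln I,W,x)$. An eigenvalue with $\operatorname{Re}\lambda\ge0$ would satisfy

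$$\lambda+c\beta_eI_e+\frac{c\beta_e\nu I_e}{\lambda+m}+\frac{a\,cS_eI_e|\bar\beta'(I_e)|}{\lambda+a}=0,$$

where $a=\alpha g'(\beta_e)$ for (5) and $a=\alpha$ for (6). This is impossible, since the left side has positive real part.

Now fix a trajectory, and let $\beta^+$ bound $\beta$ along it. Choose positive $S_1<S_d$ and $\beta_1<\beta_d$ with $c\beta_1S_1>\gamma$. Then choose $\eta>0$ with

$$\bar\beta(\eta)>\beta_1,\qquad \frac{\Lambda-\delta\eta}{m+c\beta^+\eta}>S_1.$$

Scalar comparison for $S$ and $x$ gives $T>0$ with the following property: if $I\le\eta$ on $[t-T,t]$, then $S(t)\ge S_1$ and $\beta(t)\ge\beta_1$, so $\dot I(t)>0$. Since $\dot I\ge-\gamma I$, it follows that $I(t)\ge\min\{I(0),\eta\}e^{-\gamma T}$ for all $t\ge0$.

Thus $I_->0$ on the $\omega$-limit set, and (7) gives $x>0$ and $W<N$ there. A point of this set with $S=0$ would have $\dot S=\Lambda-\delta I>0$, which contradicts backward invariance. ∎

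In the rest of §III and in §IV, we assume $\mathcal R_0>1$, and $\Omega$ denotes the $\omega$-limit set of a trajectory. We use LaSalle's principle in the following form.

**Lemma 1.** *Let $V$ be continuous on $\Omega$ and nonincreasing along solutions in $\Omega$. Suppose that $I$ is constant along every solution in $\Omega$ on which $V$ is constant. Then the trajectory converges to $E$.*

*Proof.* The function $V$ is constant on the $\omega$-limit set of any point of $\Omega$. Hence $\Omega$ contains a solution with constant $I$. By (7), applied to the closure of its orbit, this solution is a steady state. Therefore $E\in\Omega$, and local asymptotic stability gives convergence. ∎

### B. A Lyapunov function

Both $W$ and $x$ obey scalar equations driven by $I$. The next lemma attaches a storage function to such a variable.

**Lemma 2.** *Let $(z(t),I(t))$ be a $C^1$ curve in $[z_-,z_+]\times[I_-,I_+]$, with $I_->0$ and $\dot I=vI$. Let $J:[z_-,z_+]\to[I_-,I_+]$ be continuous, and let $P$ and $P_z$ be continuous on the rectangle. Suppose that along the curve*

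$$\dot z\,(I-J(z))\,P_z(z,j)\ge0\quad\text{for all } j\text{ between }I\text{ and }J(z).\tag{8}$$

*Then the function*

$$G(z,I)=-\int_{I_-}^{I}P(z,j)\frac{dj}{j}+\int_{z_-}^{z}\int_{I_-}^{J(\zeta)}P_z(\zeta,j)\frac{dj}{j}\,d\zeta$$

*satisfies $\dot G\le-vP(z,I)$.*

*Proof.* Differentiation gives

$$\dot G=-vP(z,I)-\dot z\int_{J(z)}^{I}P_z(z,j)\frac{dj}{j},$$

and the subtracted term is nonnegative by (8). ∎

For the controller state, let $J(x)$ be the level of infectives at which $x$ is at rest, that is, $\bar\beta^{-1}(\beta)$ or $\phi^{-1}(M)$. By (7), $J$ is defined between the extreme values of $x$ on $\Omega$ and takes values in $[I_-,I_+]$. Moreover,

$$\dot\beta\,(I-J(x))\le0 .\tag{9}$$

**Proposition 2.** *Write $\dot\beta/\beta=F(x,I)$, and suppose that $F_x$ is continuous. If (8) holds on $\Omega$ with $z=x$ and $P=F$, then the trajectory converges to $E$.*

*Proof.* Consider the Volterra function $U=c\beta S-\gamma\ln(c\beta S)$. It satisfies

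$$\dot U=v\big(F+\dot S/S\big).$$

Let $A_+(I)=\max\{\Lambda-kI,0\}$ and $A_-(I)=\max\{kI-\Lambda,0\}$. By (3),

$$\dot S=A_+(I)-A_-(I)-mS-vI.$$

Divide by $S$, and substitute $1/S=c\beta/\gamma-v/(\gamma S)$ in the term containing $A_-$ only. This gives

$$\frac{\dot S}{S}=\left(\frac{A_+(I)}{S}-m\right)-\frac{c\beta A_-(I)}{\gamma}-\frac{D(I)}{S}\,v,\tag{10}$$

where

$$D(I)=I-\frac{A_-(I)}{\gamma}=\min\Big\{I,\frac{\Lambda-\delta I}{\gamma}\Big\}.$$

We have $D>0$ on $\Omega$, since $0<I<N$. We now apply Lemma 2 three times.

*The first term of (10).* At a minimum of $W$ on $\Omega$, (4) gives $kW=\Lambda+\nu S$. Hence $W>\Lambda/k$ on $\Omega$. The first term therefore equals $P_1(W,I)$, where

$$P_1(W,j)=\frac{A_+(j)}{W-\min\{j,\Lambda/k\}}-m .$$

For $W>\Lambda/k$, both $P_1$ and $\partial_WP_1$ are continuous, and $\partial_WP_1\le0$. With $J_1(W)=(\Lambda-mW)/\nu$, we have $\dot W=\nu(J_1(W)-I)$, and $J_1$ takes values in $[I_-,I_+]$ by (7). Thus (8) holds, and we obtain $G_1$ with $\dot G_1\le-vP_1$.

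*The second term of (10).* Let $P_2(x,j)=-c\beta A_-(j)/\gamma$, with $\beta$ regarded as a function of $x$. Then $\dot x\,\partial_xP_2=-c\dot\beta A_-(j)/\gamma$, so (8) follows from (9). We obtain $G_2$ with $\dot G_2\le-vP_2$.

*The controller.* By hypothesis, there is $G_3$ with $\dot G_3\le-vF$.

Consequently, $V=U+G_1+G_2+G_3$ satisfies

$$\dot V\le-\frac{D(I)}{S}\,v^2\quad\text{on }\Omega .$$

If $V$ is constant along a solution, then $v\equiv0$ and $I$ is constant. Lemma 1 applies. ∎

### C. Global stability for every population size

**Theorem 1.** *Consider (3), (5) with A0–A3 and $\mathcal R_0>1$. Suppose that*

$$\beta g'(\beta)\ge g(\beta)-h(uN)\quad\text{for }\ \bar\beta(N)\le\beta\le\beta_d.\tag{11}$$

*Then $E$ is GAS and locally exponentially stable. Condition (11) holds for every admissible $h$ and all parameter values if $g$ is convex or $g(\beta)/\beta$ is nondecreasing.*

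*Proof.* We show that a trajectory converges to $E$ whenever

$$\beta g'(\beta)-g(\beta)+h(uI)\ge0\quad\text{on }\Omega .\tag{12}$$

Here $F(\beta,j)=\alpha(h(uj)-g(\beta))/\beta$, so

$$F_\beta(\beta,j)=-\frac{\alpha}{\beta^2}\big[\beta g'(\beta)-g(\beta)+h(uj)\big].$$

The bracket is monotone in $j$. It is nonnegative at $j=I$ by (12), and equals $\beta g'(\beta)>0$ at $j=J(\beta)$. Thus $F_\beta\le0$ between these values. Together with (9) this gives (8), and Proposition 2 applies.

By (7) and $I\le N$, condition (11) implies (12) for every trajectory. Local exponential stability was shown in Proposition 1.

Finally, if $g$ is convex, then $\beta g'(\beta)\ge g(\beta)-g(0)$, and $g(0)<h(uN)$ by A3. If $g(\beta)/\beta$ is nondecreasing, then $\beta g'(\beta)\ge g(\beta)$. In either case (11) holds. ∎

### D. Global stability in large populations

We next drop (11). As in [3], assume that the fast system has an endemic steady state:

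**(A4)** $g(\gamma/c_s)\in\operatorname{image}(h)^\circ$. Equivalently, $\bar\beta(\infty)<\gamma/c_s<\beta_d$.

We use [3, Theorem 1]: under A1–A4, the steady state $(\bar\beta^{-1}(\gamma/c_s),\gamma/c_s)$ of (2) is GAS in the open quadrant. Since it attracts compact sets uniformly, it is the only solution that stays in a compact subset of the open quadrant for all $t\in\mathbb R$.

**Theorem 2.** *Fix $g,h,u,\alpha,\gamma,c_s$ satisfying A1–A4, and fix $C>0$. There is $S^*$ such that $E$ is GAS for (3), (5) whenever the remaining parameters satisfy A0 and*

$$cS_d=c_s,\qquad S_d\ge S^*,\qquad \Lambda\ge1/C,\qquad \delta\le C.$$

This includes the slow-fast regime in which $S_d=1/\varepsilon$ and $\mu,\delta,\rho$ are fixed multiples of $\varepsilon$. The threshold does not depend on the initial condition.

*Proof.* Suppose not. By the proof of Theorem 1, there are admissible parameters with $\varepsilon_n=1/S_d\to0$, and $\omega$-limit sets $\Omega_n$, each containing a point at which (12) fails. Put $s=S/S_d$. On $\Omega_n$ we have $s\le1$ and $\beta\le\beta_d$. All constants below are independent of $n$.

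*Step 1: an upper bound on $I$.* By A4, choose $\eta_1$ with $c_s\bar\beta(\eta_1)<\gamma$. Comparison in (5) gives $T_1$ such that $I\ge\eta_1$ on $[t-T_1,t]$ implies $v(t)<0$. At a maximum of $I$ on $\Omega_n$ we have $v=0$, so $I<\eta_1$ at some time in the preceding interval of length $T_1$. Hence, on $\Omega_n$,

$$I\le\hat I:=\eta_1e^{c_s\beta_dT_1},\qquad \beta\ge\bar\beta(\hat I)>0.$$

*Step 2: the susceptibles are slow.* We have

$$\dot s=\varepsilon_n\big[\Lambda(1-s)-(\delta+c_s\beta s)I\big].$$

Let $C_1=C+c_s\beta_d$. At a minimum of $s$ on $\Omega_n$ the bracket vanishes, so at that point

$$\Lambda(1-s)\le C_1I .\tag{13}$$

It follows that $0\le\Lambda(1-s)\le C_1\hat I$ and $|\dot s|\le\varepsilon_nC_1\hat I$ on all of $\Omega_n$. By the Arzelà–Ascoli theorem, any sequence of solutions in the sets $\Omega_n$ has a subsequence converging locally uniformly on $\mathbb R$. In the limit, $s$ is a constant, and $(I,\beta)$ is a bounded solution of (2) with $c_s$ replaced by $c_ss$.

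*Step 3: the susceptibles stay above threshold.* Pass to a subsequence along which $\min_{\Omega_n}s\to s_\infty$. We claim that $s_\infty>1/\mathcal R_0$. Otherwise, take a limit of solutions starting at the minimizers. By (13), it has $I(0)\ge(1-s_\infty)/(CC_1)>0$. It also satisfies

$$\dot I/I\le\gamma(\beta/\beta_d-1)\le0.$$

Thus $I\ge I(0)$ for $t\le0$. Comparison in (5), with initial time tending to $-\infty$, gives $\beta\le\bar\beta(I(0))<\beta_d$ for $t\le0$. Then $\dot I/I$ is bounded above by a negative constant for $t\le0$. This contradicts boundedness of $I$.

*Step 4: a lower bound on $I$.* Choose $s_1\in(1/\mathcal R_0,s_\infty)$ and $\eta_2>0$ with $c_ss_1\bar\beta(\eta_2)>\gamma$. For large $n$, comparison gives $T_2$ such that $I\le\eta_2$ on $[t-T_2,t]$ implies $v(t)>0$. At a minimum of $I$ on $\Omega_n$ we have $v=0$. Hence $I\ge\eta_2e^{-\gamma T_2}$ on $\Omega_n$.

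*Step 5: conclusion.* Take a limit of solutions starting at the points where (12) fails. It stays in a compact subset of the open quadrant, and its constant $s$ lies in $(1/\mathcal R_0,1]$. Therefore A4 holds with $c_ss$ in place of $c_s$, and the limit is the steady state by [3, Theorem 1]. There $g(\beta)=h(uI)$. The failure of (12) then gives $\beta g'(\beta)\le0$ in the limit, contrary to A3. ∎

## IV. Regulation via an Information Index

We turn to the controller (6). Part (a) below follows from Proposition 2. Part (b) places no condition on the shape of $b$ and needs a different Lyapunov function.

**Theorem 3.** *Consider (3), (6) with A0, H and $\mathcal R_0>1$. Then $E$ is GAS in each of the following cases.*

*(a) The function $\ell=-b'/b$ is $C^1$ and nonincreasing on $(0,\infty)$, and $M\ell(M)$ is nondecreasing.*

*(b) The function $\phi$ is linear.*

Case (a) includes $b(M)=Ke^{-M}$ and $b(M)=K(1+M)^{-r}$ for all $K,r>0$.

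*Proof.* (a) Here $F(M,j)=\alpha\ell(M)(M-\phi(j))$, so

$$F_M=\alpha\big[(M\ell)'-\ell'\phi(j)\big]\ge0.$$

Since $\dot M(I-J(M))\ge0$, Proposition 2 applies.

(b) Rescale $M$ so that $\phi(I)=I$, and put $Y=(\Lambda-mW)/\nu$. Then

$$\dot M=\alpha(I-M),\qquad \dot Y=m(I-Y),$$

and $M,Y\in[I_-,I_+]$ on $\Omega$ by (7).

Choose positive $C^1$ functions $\hat b,\chi$ on $\mathbb R$ as follows: $\hat b$ is nonincreasing and equals $b$ on $[I_-,\infty)$, while $\chi$ is nondecreasing and equals the identity on $[\min_\Omega S,\infty)$. The function

$$f=c\,\hat b(M)\,\chi\Big(\frac{\Lambda-\nu Y}{m}-I\Big)-\gamma$$

is nonincreasing in each of $I,M,Y$ on $\mathbb R^3$, and equals $v$ on $\Omega$.

Rename the two filters $M,Y$ as $z,y$, with $y$ the slower one, and write $f=f(I,z,y)$. Thus

$$\dot z=a(I-z),\qquad \dot y=d(I-y),\qquad a\ge d>0.$$

Let $V_1=I-y-y\ln(I/y)$. Monotonicity of $f$ in $I$ gives

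$$\dot V_1=(I-y)v-d(I-y)\ln\frac Iy\le\frac{\dot y}{d}\,f(y,z,y)-d(I-y)\ln\frac Iy.\tag{14}$$

To cancel the first term on the right, let $\theta=(a-d)/d$. If $\theta>0$, put $q=y-(z-y)/\theta$. Then

$$\dot q=a(z-y)/\theta=a(y-q).$$

If $\theta=0$, then $z-y$ is a bounded solution of $\dot w=-aw$ on $\mathbb R$, so $z=y$ on $\Omega$, and we put $q=y$. In both cases, the function

$$\tilde f(q,\zeta)=f\big(\zeta,\ \zeta+\theta(\zeta-q),\ \zeta\big)$$

satisfies $\tilde f(q,y)=f(y,z,y)$ on $\Omega$. Also $\tilde f_q\ge0$, and $\tilde f_q\equiv0$ if $\theta=0$. Define

$$V_2=-\int_q^y\tilde f(q,\zeta)\,d\zeta-\int_0^q\tilde f(\zeta,\zeta)\,d\zeta.$$

Then

$$\dot V_2=-\dot y\,\tilde f(q,y)-\dot q\int_q^y\tilde f_q(q,\zeta)\,d\zeta\le-\dot y\,f(y,z,y).$$

By (14), $V=V_1+V_2/d$ satisfies

$$\dot V\le-d(I-y)\ln(I/y)\le0.$$

If $V$ is constant along a solution, then $I\equiv y$. Hence $\dot y\equiv0$ and $I$ is constant, so Lemma 1 applies. ∎

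## V. Sustained Oscillations

We now show that monotonicity alone does not give global stability, even though it gives local stability by Proposition 1.

### A. Continuation of a periodic orbit

For small $\varepsilon>0$ and $L>0$, take

$$\gamma=1,\quad \delta=\rho=0,\quad \mu=c=\varepsilon,\quad N=(1+L)/\varepsilon.\tag{15}$$

Put $s=\varepsilon S$ and $p=\ln I$. Both controllers will be brought to the form $\beta=B(z)$ with

$$\dot p=sB(z)-1,\qquad \dot z=f(p)-\varepsilon\kappa z,\qquad \dot s=\varepsilon\big(1+L-s-sB(z)e^p\big).\tag{16}$$

The first and last equations are (3) with the parameters (15). We use the classical averaging method. Let $\langle\cdot\rangle$ denote the time average over a periodic solution, and let $\operatorname{Cov}(a,a')=\langle aa'\rangle-\langle a\rangle\langle a'\rangle$.

**Lemma 3.** *Let $f,B$ be $C^1$ on $\mathbb R$, with $B(0)=1$ and $B'<0$, and let $\Phi'=f$. Suppose that*

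$$\dot p=B(z)-1,\qquad \dot z=f(p)\tag{17}$$

*has a nonconstant periodic solution on which, with $I=e^p$,*

$$\Theta:=\operatorname{Cov}\big(I,\,z+\Phi(p)\big)-\langle If(p)\rangle>0.$$

*Then for every small $\varepsilon>0$ there are $\kappa,L>0$ for which (16) has a nonconstant periodic solution. As $\varepsilon\to0$, its orbit tends to the given orbit with $s=1$, and $\kappa,L$ tend to positive limits.*

*Proof.* Let $\mathcal B(z)=\int_0^zB$ and $\mathcal H=\Phi(p)+z-s\mathcal B(z)$. Along (16),

$$\dot{\mathcal H}=\varepsilon\kappa z\dot p-\dot s\,\mathcal B(z).$$

At a maximum of $p$ on the given orbit we have $z=0$ and $f(p)\ne0$, so the plane $z=0$ is transversal there. Start (16) at this point with $s=1$. Follow it until it returns to the plane at a time close to the unperturbed period $T$.

The increments $\Delta s/\varepsilon$ and $\Delta\mathcal H/\varepsilon$ are integrals of $C^1$ functions along this arc. They therefore extend to $C^1$ functions of $(\varepsilon,L,\kappa)$ near $\varepsilon=0$. On the unperturbed orbit $BI=I+\dot I$, so their values at $\varepsilon=0$ are

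$$T\big(L-\langle I\rangle\big)\qquad\text{and}\qquad T\big[\kappa\langle z\dot p\rangle+\langle(I+\dot I-L)\mathcal B\rangle\big].$$

The first vanishes at $L_0=\langle I\rangle>0$. To evaluate the second, note that $\mathcal B-z-\Phi$ is constant on the orbit. Also, integration by parts gives

$$\langle\dot I\mathcal B\rangle=-\langle IBf\rangle=-\langle If\rangle-\langle e^pf(p)\dot p\rangle=-\langle If\rangle.$$

Thus, at $L=L_0$, the second value is $T[\kappa\langle z\dot p\rangle+\Theta]$. Since $B'<0$ and $B(0)=1$, we have $\langle z\dot p\rangle<0$. Hence it vanishes at $\kappa_0=-\Theta/\langle z\dot p\rangle>0$.

The Jacobian with respect to $(L,\kappa)$ is triangular, with nonzero diagonal entries $T$ and $T\langle z\dot p\rangle$. The implicit function theorem gives $(L,\kappa)$ near $(L_0,\kappa_0)$ with $\Delta s=\Delta\mathcal H=0$. On $z=0$ we have $\mathcal H=\Phi(p)$, which is injective near the starting point. So $\Delta p=0$, and the arc is closed. ∎

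Since $L_0>0$, these orbits satisfy $S+I<N$ for small $\varepsilon$.

### B. Failure of global stability

**Theorem 4.** *In each of the following cases, A0 holds, $\mathcal R_0>1$, and there is a nonconstant periodic solution in $\mathcal X$:*

*(a) system (3), (5), for some $g,h$ and parameters satisfying A1–A4;*

*(b) system (3), (6), for any given nonlinear $\phi$ as in H, with some $b$ as in H and some parameters.*

*In both cases $N$ can be taken arbitrarily large, with $g$ or $b$ depending on $N$.*

*Proof.* By Proposition 1, the existence of the orbit implies $\mathcal R_0>1$.

(a) Take $B(z)=1-z$, $f(p)=p/100$ and $\Phi(p)=p^2/200$. Then (17) has the solution $p=6\cos\tau$, $z=0.6\sin\tau$, where $\tau=t/10$. By parity, $\operatorname{Cov}(I,z)=0$. Integration by parts gives $\langle I\sin^2\tau\rangle=\frac16\langle I\cos\tau\rangle$. Therefore

$$\Theta=0.18\Big(\tfrac12\langle I\rangle-\langle I\sin^2\tau\rangle\Big)-0.06\langle I\cos\tau\rangle=0.09\,\langle I(1-\cos\tau)\rangle>0.$$

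Apply Lemma 3. For small $\varepsilon$, the variable $\beta=1-z$ solves (5) with $\alpha=u=1$ and

$$h(I)=1-\frac{\ln I}{100}\ \text{ on }[e^{-7},e^7],\qquad g(\beta)=1+\varepsilon\kappa(\beta-1)\ \text{ on }[\tfrac14,2].$$

Extend these to $C^1$ functions on $[0,\infty)$ with $h'<0<g'$, $h(\infty)=g(0)=0$, and $g(\infty)=\infty$. Then A1–A3 hold. So does A4, because $\bar\beta(\infty)=0$ and $\mathcal R_0>1$.

(b) Let $\psi(p)=\phi(e^p)$. For an interval $[p_-,p_+]$, let $M_0$ be the mean of $\psi$ on it, and put

$$f=\psi-M_0,\qquad \Phi(p)=\int_{p_-}^pf.$$

Then $\Phi$ is strictly convex and vanishes at both endpoints. Let $\Gamma$ be the covariance of $e^p$ and $\Phi(p)$ under the uniform distribution on the interval.

*Step 1: $\Gamma\ne0$ for some interval.* The definition of $\Gamma$ makes sense for any continuous $\psi$ and is linear in $\psi$. Translating both $\psi$ and the interval multiplies $\Gamma$ by a positive constant. So if $\Gamma=0$ on all intervals, the same is true for every translate and every mollification of $\psi$.

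We have $\Gamma=0$ for $\psi=1$. We also have $\Gamma=0$ for $\psi=e^p$, since $\Gamma$ is then the mean of $\Phi'\Phi$. For $\psi=p^2$ on $[-l,l]$, we find $\Phi=(p^3-l^2p)/3$ and $\Gamma=-\frac2{45}l^4+O(l^5)$. Any smooth $\psi$ can be written as

$$\psi(p)=c_0+c_1e^p+\tfrac12\big(\psi''(0)-\psi'(0)\big)p^2+O(|p|^3),$$

and hence, on $[-l,l]$,

$$\Gamma=-\tfrac1{45}\big(\psi''(0)-\psi'(0)\big)l^4+O(l^5).$$

If $\Gamma$ vanished on all intervals, every mollification of $\psi$ would thus solve $\psi''=\psi'$ and lie in the span of $1$ and $e^p$. So would $\psi$. Since $\phi(0)=0$, the function $\phi$ would be linear. We may therefore fix an interval with $\Gamma\neq0$.

*Step 2: an asymmetric orbit.* For $n\ge1$, let $\Psi_n(\xi)=\xi+(e^{-n\xi}-1)/n$. This function is strictly convex, has minimum $\Psi_n(0)=0$, and tends to infinity in both directions. The curve $\Phi(p)+\Psi_n(\xi)=0$ is a periodic orbit of

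$$\dot p=-\Psi_n'(\xi),\qquad \dot\xi=f(p).$$

These orbits are uniformly bounded, since $\Psi_n\ge\Psi_1$. Over $(p_-,p_+)$ each has two branches $\xi_n^-<0<\xi_n^+$, on which the time element is $dp/|\Psi_n'(\xi_n^\pm)|$.

We have $\Psi_1(n\xi_n^\pm)=-n\Phi(p)$ and $\Psi_n'(\xi)=\Psi_1'(n\xi)$. Hence the density $1/|\Psi_n'(\xi_n^\pm)|$ decreases with $n$, to $1$ on the upper branch and to $0$ on the lower branch. Both densities are integrable for $n=1$, because the period is finite. Also $\xi_n^+\to-\Phi(p)$. By dominated convergence, $\operatorname{Cov}(I,\xi)\to-\Gamma$.

Fix $n$ for which this covariance is nonzero, and set $\Psi=\Psi_n$. Replacing $\Psi(\xi)$ by $\Psi(-\xi)$, and the solution by $(p(-t),-\xi(-t))$, reverses its sign. So we may assume that $\operatorname{Cov}(I,\xi)>0$.

*Step 3: scaling.* For $\eta>0$, the pair $(p(\eta t),\xi(\eta t)/\eta)$ solves (17) with $B(z)=1-\eta\Psi'(\eta z)$. For this solution, $\Theta$ equals $\eta^{-1}\operatorname{Cov}(I,\xi)$ plus a quantity independent of $\eta$. Fix $\eta$ so small that $\Theta>0$ and $B>0$ on the orbit, and apply Lemma 3.

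Put $\alpha=\varepsilon\kappa$ and $M=M_0+\alpha z$. Then $\dot M=\alpha(\phi(I)-M)$, and $M>0$ for small $\varepsilon$. Define $b(M)=B((M-M_0)/\alpha)$ on the range of $M$ along the orbit. Any extension of $b$ satisfying H completes the construction. ∎

Theorems 3(b) and 4(b) together give an exact characterization.

**Corollary 1.** *Let $\phi$ be as in H. The endemic steady state of (3), (6) is GAS for every $b$ as in H and all parameters, including $N$, that satisfy A0 and $\mathcal R_0>1$, if and only if $\phi$ is linear.*

Normalizing the population to one replaces $\phi(I)$ by $\phi(NI)$. The saturating family $wI/(1+qI)$ proposed in [4] is closed under this change. It therefore gives counterexamples within the original normalized model.

## VI. Monod-type Inhibition and Discussion

### A. Monod-type inhibition

The law fitted in [3] has $g(\beta)=\beta$ and $h(z)=K/(1+z)$, so that $\mathcal R_0=c_sK/\gamma$. Under A0, Proposition 1 and Theorem 1 determine its long-term behavior for all parameters. If $\mathcal R_0\le1$, the infection dies out. Otherwise every trajectory in $\mathcal X$ converges to the steady state with

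$$I_e=\frac{\mathcal R_0-1}{u+\mathcal R_0(\gamma+\delta)/\Lambda}.$$

As $\Lambda\to\infty$ with the other quantities in this formula fixed, $I_e$ tends to the plateau $(\mathcal R_0-1)/u$ found in [3]. In a population of any size, each positive level below the unregulated one ($u=0$) can be made globally attracting by a constant input $u$.

### B. Extensions

Condition (11) is sufficient, and Theorem 4(a) shows that it cannot simply be removed. We have not characterized exactly the functions $g$ that give global stability for all $h$ and all parameters. The stability of the periodic orbits in §V is also not determined here. Latent periods and heterogeneous mixing change the structure behind (10) and would need further ideas.
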